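# A twice-extrapolated fixed-point optimization method with polylogarithmic complexity under an error bound and a ravine condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a strongly convex smooth function over the common fixed points of finitely many demi-closed cutters in a Hilbert space. Rakjarungkiat and Nimana proved strong convergence, without a rate, of an extrapolated method for this problem. We add a second extrapolation and an adaptive stepsize rule. The new method stores a fixed number of vectors, uses no constant of the problem, and converges strongly under the same assumptions on the problem. Under a local linear error bound and a geometric ravine condition, it reaches accuracy $\varepsilon$ in norm with $O(\omega(1/\varepsilon)\log^2(1/\varepsilon))$ passes through the cutters, where $\omega$ may tend to infinity arbitrarily slowly. The ravine condition holds for every polyhedron and for smooth constraints with linearly independent active gradients. For semialgebraic sets in $\mathbb R^d$, it holds after almost every linear perturbation of the objective. Under the error bound and the ravine condition, we also show that no linear-span method improves on $\log^2(1/\varepsilon)$ in the worst case, and that the original method can fail to converge like $k^{-q}$ for every $q>1/2$ and all admissible parameters.

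**Keywords:** cutter; error bound; extrapolated method; oracle complexity; strong convergence

**Mathematics Subject Classification:** 47H09, 65K10, 90C25, 90C60

## 1. Introduction

Throughout, $\mathcal H\neq\{0\}$ is a real Hilbert space. We consider the problem

$$
\text{minimize } f(x)\quad\text{subject to } x\in C:=\bigcap_{i=1}^m\operatorname{Fix}T_i, \tag{1.1}
$$

under the following assumptions:

(A1) $f:\mathcal H\to\mathbb R$ is $\eta$-strongly convex and has an $L$-Lipschitz gradient.

(A2) $C\ne\emptyset$, and each $T_i:\mathcal H\to\mathcal H$ is a cutter, that is, $\langle x-T_ix,z-T_ix\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T_i$.

(A3) Each $T_i$ satisfies the demi-closedness principle: if $y^j\rightharpoonup y$ and $\|T_iy^j-y^j\|\to0$, then $y\in\operatorname{Fix}T_i$.

We write $x^*$ for the unique solution and put $g^*:=\nabla f(x^*)$. The cutters may be discontinuous, and their values are the only available information about $C$.

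### 1.1. Related works

Bauschke [1] treated (1.1) for $f=\frac12\|\cdot-a\|^2$ and nonexpansive operators. Yamada [2] extended this to strongly monotone variational inequalities with the hybrid steepest descent method. Versions for quasi-nonexpansive operators and cutters are due to Cegielski and Zalas [3] and Gibali, Reich and Zalas [4]. Iiduka [5] allowed nonsmooth objectives.

Prangprakhon and Nimana [6] combined the conjugate gradient direction of Iiduka and Yamada [7] with the extrapolated operator $T_{\sigma,\lambda}$ of Cegielski and Censor [8], recalled in Subsection 1.3. Rakjarungkiat and Nimana [9] then removed a boundedness assumption by clipping the direction, following [10]. Their method, MESCoM-CGD, starts with $v^0=0$ and reads

$$
d^k=-\nabla f(x^k)+\varphi_kv^{k-1},\qquad v^k=\frac{d^k}{\max\{1,\|d^k\|\}},\qquad x^{k+1}=T_{\sigma,\lambda_k}(x^k+\mu\beta_kv^k). \tag{1.2}
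$$

Their main result [9, Theorem 2.4] gives $x^k\to x^*$ under (A1)–(A3), provided that $\lambda_k$ stays in a compact subinterval of $(0,2)$ and

$$
0<\mu<2\eta/L^2,\quad \beta_k\in(0,1],\quad \sum_k\beta_k=\infty,\quad\sum_k\beta_k^2<\infty,\quad 0\le\varphi_k\to0. \tag{1.3}
$$

It gives no rate. Recently, Barros, Guigues, Behling and Santos [11] obtained explicit sublinear rates under Hölder error bounds for Halpern iterations, which correspond to $f=\frac12\|\cdot-a\|^2$.

Faster methods are known in other settings. Hildreth's method converges linearly for quadratic programs with explicitly given half-spaces [12]. Cutting-plane methods converge linearly in $\mathbb R^d$, at a rate that deteriorates with $d$ [13]. The result closest in spirit to ours is due to Davis and Jiang [14]. They locally minimize a nonsmooth function on $\mathbb R^d$, with quadratic growth and a sufficiently regular active manifold, in $O(\log^3(1/\varepsilon))$ oracle calls. Their method uses values and subgradients of that function, which a general cutter does not supply.

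### 1.2. Our contribution

We modify (1.2) so that strong convergence is retained under (A1)–(A3), with no knowledge of $\eta$ or $L$. Under a linear error bound and the ravine condition (R) below, the number of passes through the cutters becomes $\log^2(1/\varepsilon)$, up to an arbitrarily slowly growing factor (Theorem 2.4). Condition (R) does not require strict complementarity.

Theorem 2.5 gives three complementary lower bounds. The order $\log^2(1/\varepsilon)$ is necessary for linear-span methods, even with unlimited memory. Condition (R) cannot simply be dropped. Finally, no choice of parameters in (1.3) makes (1.2) comparably fast, so a change of method is needed.

Several ingredients are classical. Extrapolating through two points at the bottom of a ravine is an idea of Gelfand and Tsetlin [15]; see [16] for a recent use of ravines. Geometrically decreasing steps and the analysis of normalized steps come from subgradient methods [17, 18]. Condition (R) is modeled on identifiable surfaces and partial smoothness [19, 20], whose genericity for semialgebraic problems was studied in [21]. The first two lower bounds use the chain technique of [13, 22].

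Section 2 states the method and the theorems, and Section 3 proves them. Section 4 verifies the hypotheses for several classes of constraints.

### 1.3. Mathematical preliminaries

We write $\operatorname{dist}(x,A)$ for the distance from $x$ to $A$, and $P_A$ for the metric projection onto a nonempty closed convex set $A$. The first fact is standard.

**Fact 1.1.** *For all $x,y\in\mathcal H$,*

$$
\tfrac\eta2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2.
$$

*Moreover, $\langle g^*,z-x^*\rangle\ge0$ for all $z\in C$, and hence $\langle g^*,x^*-y\rangle\le\|g^*\|\operatorname{dist}(y,C)$.*

Put $S_0:=Id$, $S_i:=T_i\cdots T_1$ and $T:=S_m$. Let $\sigma(x):=1$ for $x\in C$. For $x\notin C$, let

$$
\sigma(x):=\frac{\sum_{i}\langle Tx-S_{i-1}x,\,S_ix-S_{i-1}x\rangle}{\|Tx-x\|^2}=\frac12+\frac{\sum_{i}\|S_ix-S_{i-1}x\|^2}{2\|Tx-x\|^2}.
$$

Define $T_{\sigma,\lambda}x:=x+\lambda\sigma(x)(Tx-x)$ and $r(x):=\sigma(x)\|Tx-x\|$. One evaluation of $T_{\sigma,\lambda}$ is called a *pass*. It evaluates each $T_i$ once.

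**Fact 1.2.** [8], [23, Section 4.10] *Under (A2), $\operatorname{Fix}T=C$, and $T_{\sigma,1}$ is a cutter with fixed-point set $C$.*

Fix $\lambda_0\in(0,1]$. For $\lambda\in[\lambda_0,2-\lambda_0]$ we have $\lambda(2-\lambda)\ge\lambda_0$, so Fact 1.2 gives

$$
\|T_{\sigma,\lambda}x-z\|^2\le\|x-z\|^2-\lambda_0r(x)^2\quad(z\in C),\qquad\|T_{\sigma,\lambda}x-x\|\le2r(x). \tag{1.4}
$$

The second formula for $\sigma$ and the arithmetic–geometric mean inequality give

$$
r(x)^2\ge\sum_{i=1}^m\|S_ix-S_{i-1}x\|^2. \tag{1.5}
$$

Applying (A3) to the sequences $S_{i-1}y^j$, we obtain

$$
y^j\rightharpoonup y\ \text{ and }\ r(y^j)\to0\quad\Longrightarrow\quad y\in C. \tag{1.6}
$$

**Fact 1.3.** (Hoffman [24]) *If $A=\{x:\langle a_j,x\rangle\le b_j,\ j=1,\dots,q\}$ is nonempty, then there is $K$ such that $\operatorname{dist}(x,A)\le K\max_j(\langle a_j,x\rangle-b_j)^+$ for all $x$.*

The Hilbert space case reduces to the finite-dimensional span of the $a_j$.

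Let $c$ be a continuous convex function with $\{c\le0\}\ne\emptyset$. A *subgradient projection* of $c$ fixes this set and sends every other $x$ to $x-c(x)g/\|g\|^2$, where $g\in\partial c(x)$ is a selected subgradient. It is a cutter by the subgradient inequality.

**Fact 1.4.** *Let each $T_i$ be a subgradient projection of a convex function $c_i$ that is Lipschitz on bounded sets, and let $C\neq\emptyset$. Then (A3) holds. Suppose also that all $c_i$ are affine, or that $\max_ic_i(\hat x)<0$ for some $\hat x$. Then on every bounded set, $\operatorname{dist}(\cdot,C)\le\kappa r$ for some constant $\kappa$.*

*Proof.* Take a ball centered at a point of $C$; every $T_i$ maps it into itself. Let $\Lambda$ bound the subgradients on this ball. There we have $c_i^+(x)\le\Lambda\|T_ix-x\|$, and weak lower semicontinuity gives (A3). By (1.5),

$$
c_i^+(x)\le c_i^+(S_{i-1}x)+\Lambda\|S_{i-1}x-x\|\le\Lambda\sqrt m\,r(x).
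$$

It remains to bound $\operatorname{dist}(x,C)$ by a multiple of $t:=\max_ic_i^+(x)$. In the affine case, use Fact 1.3. In the other case, put $b:=-\max_ic_i(\hat x)$ and note that $x+\frac t{t+b}(\hat x-x)\in C$. $\square$

## 2. Algorithm and its convergence

The method works in levels $\ell=1,2,\dots$. Choose a nondecreasing sequence of integers $N_\ell\to\infty$ with $2\le N_\ell\le\ell+1$, and put

$$
\rho_\ell:=2^{-\ell},\qquad\tau_\ell:=N_\ell\rho_\ell,\qquad n_\ell:=3\ell N_\ell.
$$

A *sweep* of size $s>0$ from $u$ in the direction $v$ starts at $u^0:=u$ and computes, for $i=0,\dots,n_\ell-1$,

$$
t_i:=\frac{s}{N_\ell}\Big(1-\frac1{N_\ell}\Big)^i,\qquad y^i:=u^i+t_iv,\qquad u^{i+1}:=T_{\sigma,\lambda}(y^i).
$$

The parameter $\lambda\in[\lambda_0,2-\lambda_0]$ may change at every step. We denote the last point $u^{n_\ell}$ by $\operatorname{Sweep}_\ell(u,v,s)$.

---

**Algorithm 1: Twice-extrapolated sequential constraint method**

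**Initialization:** Take any $x^1\in\mathcal H$, and set $v^0:=0$ and $\ell:=1$.

**Iterative Step** ($k=1,2,\dots$):

**Step 1.** Choose $\varphi_k\in[0,\rho_\ell]$ and set

$$
d^k:=-\nabla f(x^k)+\varphi_kv^{k-1},\qquad v^k:=\frac{d^k}{\max\{1,\|d^k\|\}}.
$$

**Step 2.** Compute the probe $w^k:=\operatorname{Sweep}_\ell(x^k,v^k,\rho_\ell^2)$.

**Step 3.** If $\|w^k-x^k\|\le\tau_\ell^3$, call the iteration *short* and set $x^{k+1}:=w^k$. Otherwise, call it *long* and set

$$
x^{k+1}:=\operatorname{Sweep}_\ell\Big(x^k+\rho_\ell\frac{w^k-x^k}{\|w^k-x^k\|},\ v^k,\ \tau_\ell\Big).
$$

**Step 4.** If the iteration was short, or was the $2^\ell$-th iteration of level $\ell$, increase $\ell$ by one.

---

**Remark 2.1.** (i) An iteration uses one gradient and at most $2n_\ell$ passes. The number of stored vectors does not depend on $m$, $k$ or $\mathcal H$.

(ii) In (1.2), the steps must be small for accuracy and must have an infinite sum to guarantee progress. Algorithm 1 separates these tasks. Sweeps bring the iterate very close to the set $\mathcal M$ defined below. The chord $w^k-x^k$ then points along $\mathcal M$, and the second extrapolation takes a much longer step in that direction.

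The following conditions are used only for the rates.

**Assumption 2.2.**

(E$_\gamma$) *Error bound with exponent $\gamma\in(0,1]$.* There is $\kappa>0$ such that $\operatorname{dist}(x,C)\le\kappa r(x)^\gamma$ for all $x$ near $x^*$.

(R) *Ravine condition.* There are a set $\mathcal M$ with $x^*\in\mathcal M\subset C$ and a closed subspace $E$ orthogonal to $g^*$ such that:

- (R1) $\operatorname{dist}(z-z',E)=o(\|z-z'\|)$ as $z,z'\to x^*$ in $\mathcal M$.
- (R2) For some $h\in E$, we have $\operatorname{dist}(x^*+a(h+u),C)=O(a^2)$ as $a\downarrow0$, uniformly over $u\in E$ with $\|u\|\le1$.
- (R3) There is $\theta>0$ such that each $z\in C$ near $x^*$ has an associated point $\pi(z)\in\mathcal M$ with $\langle g^*,z-\pi(z)\rangle\ge\theta\|z-\pi(z)\|$, and $\pi(z)\to x^*$ as $z\to x^*$.

**Remark 2.3.** Condition (R) involves only $C$, $x^*$ and $g^*$, and the algorithm uses none of $\mathcal M$, $E$, $\pi$. For a polyhedron, one can take $\mathcal M$ to be the face on which $\langle g^*,\cdot\rangle$ is minimal. Proposition 4.1 gives sufficient conditions for (R), and Fact 1.4 gives sufficient conditions for (E$_1$).

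Let $k(\varepsilon)$ be the first index such that $\|x^k-x^*\|\le\varepsilon$ for all $k\ge k(\varepsilon)$. Let $\mathcal P(\varepsilon)$ and $\mathcal G(\varepsilon)$ count the passes and the gradients used to compute $x^{k(\varepsilon)}$.

**Theorem 2.4.** *Assume (A1)–(A3), and let $\{x^k\}$ be generated by Algorithm 1.*

*(i) The sequence $\{x^k\}$ converges strongly to $x^*$.*

*(ii) If (E$_\gamma$) holds, then $\mathcal P(\varepsilon)=O\big(\varepsilon^{-(4-2\gamma)/\gamma}\log^3(1/\varepsilon)\big)$.*

*(iii) If (E$_1$) and (R) hold, then, with $N:=N_{\lceil2\log_2(1/\varepsilon)\rceil}$,*

$$
\mathcal P(\varepsilon)=O\big(N^4\log^2(1/\varepsilon)\big),\qquad\mathcal G(\varepsilon)=O\big(N^3\log(1/\varepsilon)\big).
$$

*The estimates hold as $\varepsilon\downarrow0$, with constants that may depend on the problem and on the run.*

Given any nondecreasing unbounded function $\omega\ge1$, a sufficiently slowly growing $\{N_\ell\}$ makes $N^4=O(\omega(1/\varepsilon))$. Part (ii) is an estimate of the kind studied in [11], and we need it as a step in the proof. The main novelty is part (iii), together with the lower bound in Theorem 2.5(i).

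For $m=1$, a *linear-span method* is one that starts at $0$ and produces only points in the linear span of the values of $\nabla f$ and $T$ obtained at its earlier points. Both (1.2) and Algorithm 1, started at $0$, are of this kind.

**Theorem 2.5.** *There are three problems, each satisfying (A1)–(A3) and (E$_1$) with $m=1$, that have the following properties.*

*(i) The first satisfies (R). Every point produced by a linear-span method with $n$ evaluations of $T$ is at distance at least $4^{-\sqrt{2n}-2}$ from $x^*$. Thus accuracy $\varepsilon$ requires $\Omega(\log^2(1/\varepsilon))$ passes.*

*(ii) In the second, that distance is at least $c\,n^{-1/2}\log^{-2}(n+1)$ for all $n\ge1$, with $c>0$.*

*(iii) The third is posed in $\mathbb R^2$ and satisfies (R). For every starting point, all $\lambda_k\in(0,2)$ and all parameters satisfying (1.3), the error of (1.2) is not $O(k^{-q})$ for any $q>1/2$.*

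## 3. Proofs of Theorems 2.4 and 2.5

Put $e_k:=\|x^k-x^*\|$ and $M_k:=\max\{1,\|d^k\|\}$. When discussing iteration $k$, we drop the level index from $N,\rho,\tau,n$. Every level is finite, so as $k\to\infty$,

$$
N\to\infty,\qquad n\tau\to0,\qquad N^j\rho\to0\ \text{ for each fixed }j.
$$

All $O(\cdot)$ and $o(\cdot)$ estimates are uniform over the steps of a sweep.

Each sweep of iteration $k$ satisfies $\rho^2\le s\le\tau\le1$ and $\|u^0-x^k\|\le s$. Write $r_i:=r(y^i)$, $s_i:=s(1-1/N)^i$ and $\bar s:=\sum_{i<n}t_i$. Then

$$
t_i=s_i-s_{i+1},\qquad s_{i+1}=(N-1)t_i,\qquad s_n\le s\exp(-3\ell)\le s\rho^4,\qquad s/2\le\bar s\le s.
$$

By (1.4), for every $z\in C$,

$$
\|u^{i+1}-z\|^2\le\|u^i-z\|^2+2t_i\langle v^k,y^i-z\rangle-\lambda_0r_i^2. \tag{3.1}
$$

Also by (1.4), all points of the sweep lie within $e_k+2\tau$ of $x^*$, and

$$
\|y^i-x^k\|\le2s+2\sum_{j<n}r_j. \tag{3.2}
$$

### 3.1. Strong convergence and the general rate

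For $s>0$, define

$$
\psi(s):=\sup_{y\in\mathcal H}\Big\{\langle g^*,x^*-y\rangle-\frac\eta4\|y-x^*\|^2-\frac{\lambda_0}{4s}r(y)^2\Big\},\qquad\Delta(s):=\frac{2\psi(s)+(8L+2/\eta)s}{\eta}.
$$

We have $0\le\psi\le\|g^*\|^2/\eta$. The function $\Delta$ is nondecreasing, and $\Delta(s)\ge8s$ because $L\ge\eta$.

**Lemma 3.1.** *We have $\Delta(s)\to0$ as $s\downarrow0$. Under (E$_\gamma$), $\Delta(s)=O(s^{\gamma/(2-\gamma)})$.*

*Proof.* Let $Y_s$ be the set on which the expression defining $\psi(s)$ is nonnegative. Take any positive $b_j\to0$ and any $y^j\in Y_{b_j}$. Then $\{y^j\}$ is bounded and $r(y^j)\to0$. By (1.6) and Fact 1.1,

$$
\limsup_j\tfrac\eta4\|y^j-x^*\|^2\le\limsup_j\langle g^*,x^*-y^j\rangle\le0.
$$

Hence $\sup_{y\in Y_s}\|y-x^*\|\to0$, which gives $\psi(s)\to0$. For small $s$, condition (E$_\gamma$) applies on $Y_s$, and then

$$
\psi(s)\le\sup_{t\ge0}\big\{\kappa\|g^*\|t^\gamma-\lambda_0t^2/(4s)\big\}=O(s^{\gamma/(2-\gamma)}).\qquad\square
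$$

**Lemma 3.2.** *For all large $k$, each sweep of iteration $k$ satisfies*

$$
\|u^n-x^*\|^2\le\|u^0-x^*\|^2-\frac{\eta\bar s}{M_k}\big(e_k^2-\Delta(s)\big).
$$

*Proof.* Fact 1.1 gives, for every $y$,

$$
\begin{aligned}
\langle\nabla f(x^k),x^*-y\rangle&\le f(x^*)-f(y)-\tfrac\eta2e_k^2+\tfrac L2\|y-x^k\|^2\\
&\le\langle g^*,x^*-y\rangle-\tfrac\eta2\|y-x^*\|^2-\tfrac\eta2e_k^2+\tfrac L2\|y-x^k\|^2.
\end{aligned}
$$

Since $\varphi_k^2\le\rho^2\le s$, we also have $\varphi_k\langle v^{k-1},y-x^*\rangle\le\frac\eta4\|y-x^*\|^2+s/\eta$. Put $Q:=\sum_{i<n}r_i^2$. By (3.2), $\|y^i-x^k\|^2\le8s+8nQ$. Therefore,

$$
\langle d^k,y^i-x^*\rangle\le-\frac\eta2\big(e_k^2-\Delta(s)\big)+\frac{\lambda_0}{4s}r_i^2+4LnQ.
$$

Insert this in (3.1) with $z=x^*$ and sum over $i$. The terms involving the residuals total at most $(\lambda_0/2+8Ln\tau-\lambda_0)Q$, which is nonpositive for large $k$. $\square$

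**Lemma 3.3.** *There is $c>0$ such that, for all large $k$:*

*(a) if iteration $k$ is short, then $e_{k+1}=O\big(\sqrt{\Delta(\rho^2)}+N^3\rho\big)$;*

*(b) if it is long, then $e_{k+1}\le\max\big\{e_k-c\tau\min\{e_k,1\},\ 3\sqrt{\Delta(\tau)}\big\}$.*

*Proof.* Put $M_0:=1+\|g^*\|$, so that $M_k\le M_0+Le_k$. If $e_k^2\ge2\Delta(\rho^2)$, then Lemma 3.2 for the probe yields

$$
2\langle w^k-x^k,x^k-x^*\rangle\le\|w^k-x^*\|^2-e_k^2\le-\frac{\eta\rho^2}{4M_k}e_k^2. \tag{3.3}
$$

(a) Either $e_k^2<2\Delta(\rho^2)$, or (3.3) and $\|w^k-x^k\|\le N^3\rho^3$ give

$$
e_k\le8\eta^{-1}(M_0+Le_k)N^3\rho.
$$

In the second case $e_k=O(N^3\rho)$, because $N^3\rho\to0$. The claim now follows from $e_{k+1}\le e_k+\tau^3$.

(b) If $e_k^2<2\Delta(\tau)$, then $e_{k+1}\le e_k+2\tau\le3\sqrt{\Delta(\tau)}$. Otherwise (3.3) applies, so the second sweep starts at a point with $\|u^0-x^*\|^2\le e_k^2+\rho^2$. With $c:=\eta/(16(M_0+L))$, Lemma 3.2 gives

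$$
e_{k+1}^2\le e_k^2+\rho^2-\frac{\eta\tau}{4M_k}e_k^2\le e_k^2+\rho^2-4c\tau e_k\min\{e_k,1\}.
$$

Here $e_k\min\{e_k,1\}\ge\tau$, and $\rho^2=\tau^2/N^2\le2c\tau^2$ for large $k$. Thus $e_{k+1}^2\le e_k^2-2c\tau e_k\min\{e_k,1\}$, and taking square roots proves (b). $\square$

*Proof of Theorem 2.4(i) and (ii).* Since $N^3\rho=O(\sqrt\tau)$, we can choose $K\ge3$ such that $b_\ell:=K\sqrt{\Delta(\tau_\ell)}$ bounds the error after every sufficiently late short iteration of level $\ell$. By Lemma 3.1, $b_\ell\to0$.

Lemma 3.3 shows first that $\{e_k\}$ is bounded. It then shows that, for some $c'>0$ and all large $k$,

$$
e_{k+1}\le\max\{(1-c'\tau_\ell)e_k,\ b_\ell\}.
$$

Let $\hat e_\ell$ be the error at the start of level $\ell$. A level either ends with a short iteration or contains $2^\ell$ iterations. Hence, for large $\ell$,

$$
\hat e_{\ell+1}\le\max\{\exp(-c'N_\ell)\hat e_\ell,\ b_\ell\}\le\max\{\hat e_\ell/2,\ b_\ell\}.
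$$

Also, $e_k\le\max\{\hat e_\ell,b_\ell\}$ throughout the level. This proves (i).

Under (E$_\gamma$), we have $b_\ell=O(\tau_\ell^p)$ with $p:=\gamma/(4-2\gamma)$. Since $\tau_{\ell+1}^p\ge\tau_\ell^p/2$, induction gives

$$
e_k=O(\tau_\ell^p)\quad\text{throughout level }\ell. \tag{3.4}
$$

As $\tau_\ell\le(\ell+1)2^{-\ell}$, accuracy $\varepsilon$ holds from some level $\ell$ onward with $2^\ell=O(\varepsilon^{-1/p}\log(1/\varepsilon))$. The first $\ell$ levels use at most $12\ell(\ell+1)2^\ell$ passes. This proves (ii). $\square$

### 3.2. The polylogarithmic rate

Assume now (E$_1$) and (R), and write $\delta(x):=\operatorname{dist}(x,\mathcal M)$. By part (i), the points of the sweeps tend uniformly to $x^*$. Moreover, $v^k\to-g^*/M^*$, where $M^*:=\max\{1,\|g^*\|\}$.

We first show that the iterates and the probes lie very close to $\mathcal M$.

**Lemma 3.4.** *For all large $k$, $\delta(x^k)\le16\rho^4$ and $\delta(w^k)\le16\rho^4$.*

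*Proof.* Consider one step of a sweep and put $\delta_i:=\delta(u^i)$. Choose $p\in\mathcal M$ with $\|u^i-p\|^2\le\delta_i^2+t_i^2$, and let $z:=P_Cy^i$. The points $p$, $z$ and $\pi(z)$ tend to $x^*$, and

$$
\|y^i-z\|\le\kappa r_i,\qquad\|y^i-p\|\le\delta_i+2t_i,\qquad\|z-\pi(z)\|\ge\delta_i-t_i-\kappa r_i.
$$

Since $g^*\perp E$, condition (R1) gives $|\langle g^*,\pi(z)-p\rangle|\le o(1)\|\pi(z)-p\|$. Write $y^i-p=(y^i-z)+(z-\pi(z))+(\pi(z)-p)$ and apply (R3). We get

$$
\begin{aligned}
\langle g^*,y^i-p\rangle&\ge-\kappa\|g^*\|r_i+\theta\|z-\pi(z)\|-o(1)\big(\|z-\pi(z)\|+\kappa r_i+\delta_i+2t_i\big)\\
&\ge(\theta-o(1))\delta_i-O(t_i+r_i).
\end{aligned}
$$

Put $c:=\min\{1,\theta/(4M^*)\}$. For large $k$ it follows that $\langle v^k,y^i-p\rangle\le-2c\delta_i+O(t_i+r_i)$. Apply (3.1) at the point $p$, and absorb the term $O(t_ir_i)$ by means of $-\lambda_0r_i^2$. For a constant $K>0$, this gives

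$$
\delta_{i+1}^2\le\delta_i^2-4ct_i\delta_i+Kt_i^2.
$$

If $2c\delta_i\ge Kt_i$, then $\delta_{i+1}\le\delta_i-ct_i$. Otherwise $\delta_{i+1}=O(t_i)$, so $\delta_{i+1}\le c(N-1)t_i=cs_{i+1}$ for large $k$. In both cases,

$$
\delta_{i+1}-cs_{i+1}\le\max\{\delta_i-cs_i,\ 0\}.
$$

Consequently,

$$
\delta(u^n)\le\max\{\delta(u^0)-cs/2,\ \rho^4\}. \tag{3.5}
$$

In a late short iteration, $\delta(w^k)\ge\delta(x^k)-\tau^3>\delta(x^k)-c\rho^2/2$. Then (3.5) forces $\delta(x^{k+1})\le\rho^4$. In a late long iteration, $c\tau/2\ge2\rho$, so (3.5) gives

$$
\delta(x^{k+1})\le\max\{\delta(x^k)-\rho,\ \rho^4\}.
$$

Eventually $\delta(x^k)\le e_k\le1=2^\ell\rho_\ell$. Hence every late level $\ell$ ends at a point with $\delta\le\rho_\ell^4=16\rho_{\ell+1}^4$. The last display preserves this bound throughout level $\ell+1$, and (3.5) extends it to the probes. $\square$

**Lemma 3.5.** *There is a constant $K$ such that, for all large $k$, each sweep of iteration $k$ satisfies*

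$$
\|u^n-z\|^2\le\|u^0-z\|^2+2s\big(f(z)-f(x^*)\big)+Ks^2\qquad\text{for all }z\in C.
$$

*Proof.* By (1.4), $\operatorname{dist}(u^{i+1},C)^2\le\operatorname{dist}(y^i,C)^2-\lambda_0r_i^2$. Taking square roots and using (E$_1$), we obtain

$$
\operatorname{dist}(u^{i+1},C)\le\operatorname{dist}(u^i,C)+t_i-\frac{\lambda_0}{2\kappa}r_i.
$$

Lemma 3.4 gives $\operatorname{dist}(u^0,C)=O(s)$. Summation therefore yields $\sum_ir_i=O(s)$, and (3.2) yields $\|y^i-x^k\|=O(s)$. Next, by Fact 1.1,

$$
\begin{aligned}
\langle d^k,x^k-z\rangle&\le f(z)-f(x^k)-\tfrac\eta2\|x^k-z\|^2+\rho\|x^k-z\|\\
&\le f(z)-f(x^*)+\|g^*\|\operatorname{dist}(x^k,C)+\rho^2/(2\eta).
\end{aligned}
$$

The last expression is nonnegative and $M_k\ge1$. Hence $\langle v^k,y^i-z\rangle\le f(z)-f(x^*)+O(s)$, uniformly in $z$. Now sum (3.1). $\square$

*Proof of Theorem 2.4(iii).* We show that all long iterations of a level make progress toward one common point.

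For small $a>0$ and $u\in E$ with $\|u\|\le1$, put $z(u):=P_C(x^*+a(h+u))$. By (R2), $g^*\perp E$ and Fact 1.1, there is $K_1>0$, independent of $a$ and $u$, such that

$$
z(u)=x^*+a(h+u)+O(a^2),\qquad f(z(u))-f(x^*)\le K_1a^2. \tag{3.6}
$$

At level $\ell$, take $a=a_\ell:=N^3\rho/(4K_1)$.

Consider a late long iteration, and put $D:=w^k-x^k$ and $\nu:=D/\|D\|$. Then $\|D\|>N^3\rho^3$. By Lemma 3.4, $D$ differs by $O(\rho^4)$ from the difference of two points of $\mathcal M$ that tend to $x^*$. So (R1) gives $\|P_E\nu\|=1-o(1)$.

Take $u:=-P_E\nu$. Lemma 3.5 for the probe, together with (3.6), gives

$$
2\langle D,x^k-z(u)\rangle\le2K_1\rho^2a^2+K\rho^4.
$$

Dividing by $2\|D\|$, we obtain $\langle\nu,x^k-z(u)\rangle\le a/4+o(a)$. On the other hand,

$$
\langle\nu,z(u)-z(0)\rangle=-a\|P_E\nu\|^2+O(a^2)=-a+o(a).
$$

Thus $\langle\nu,x^k-z(0)\rangle\le-a/2$ for large $k$. Lemma 3.5 for the second sweep now gives

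$$
\begin{aligned}
\|x^{k+1}-z(0)\|^2&\le\|x^k-z(0)\|^2-a\rho+\rho^2+2K_1\tau a^2+K\tau^2\\
&\le\|x^k-z(0)\|^2-a\rho/2.
\end{aligned} \tag{3.7}
$$

The last step holds because $\rho^2$, $\tau a^2$ and $\tau^2$ are all $o(N^3\rho^2)$.

It follows that the number of long iterations in level $\ell$ is

$$
O\big((\hat e_\ell^{\,2}+a^2)/(a\rho)\big). \tag{3.8}
$$

By (3.4), $\hat e_\ell^{\,2}=O(N\rho)$. So (3.8) is $O(2^\ell/N^2+N^3)$, which is less than $2^\ell$ for large $\ell$. Every late level therefore ends with a short iteration.

Since $\Delta(\rho^2)=O(\rho^2)$, Lemma 3.3(a) applied to the preceding level improves the estimate to $\hat e_\ell=O(a_\ell)$. By (3.8), level $\ell$ then has $O(N_\ell^3)$ iterations. By (3.7), $e_k=O(N_\ell^32^{-\ell})$ throughout it.

For small $\varepsilon$, all iterates from level $\lceil2\log_2(1/\varepsilon)\rceil$ onward are therefore $\varepsilon$-accurate. The first $\ell$ levels use $O(\ell N_\ell^3)$ gradients and $O(\ell^2N_\ell^4)$ passes. $\square$

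### 3.3. The lower bounds

In this subsection, $\mathbf e_j$ and $\mathbf e_{j,i}$ denote coordinate vectors.

*Proof of Theorem 2.5(i).* **The problem.** Order $I:=\{(j,i):1\le i\le j\}$ lexicographically. Let $\mathcal H:=\mathbb R\times\ell^2\times\ell^2(I)$, with points $x=(\xi,u,v)$. Define

$$
p_j:=4^{-j},\qquad p:=(p_j)_{j\ge1},\qquad g_j:=-p_j\mathbf e_j+\sum_{l>j}p_l\mathbf e_l.
$$

Let $(Bv)_{j,i}:=2v_{j,i}-v_{j,i+1}$, where $v_{j,j+1}:=0$. Then $\|v\|\le\|Bv\|\le3\|v\|$. Put

$$
\phi_j(u,v):=\langle g_j,u-p\rangle-\tfrac12p_j^2+(1+2^{2-j})\|Bv\|+2^{-j}v_{j,1},\qquad\phi:=\sup_j\phi_j,
$$

$$
c(x):=\phi(u,v)-\xi-\langle p,u-p\rangle,\qquad f(x):=\tfrac12\|x+(1,0,0)\|^2.
$$

The function $c$ is convex and Lipschitz, and it takes negative values. Let $T$ be a subgradient projection of $c$ with the following selection. Whenever the supremum defining $\phi$ is attained, take the least maximizing index $l$ and use

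$$
\Big(-1,\ \ g_l-p,\ \ (1+2^{2-l})\frac{B^*Bv}{\|Bv\|}+2^{-l}\mathbf e_{l,1}\Big), \tag{3.9}
$$

where the fraction is read as $0$ if $v=0$. Elsewhere, use any subgradient. Fact 1.4 gives (A3) and (E$_1$).

**Condition (R).** Since $\phi_j(u,0)\to0$ and $\|g_j\|^2=\frac{16}{15}p_j^2$, we have

$$
0\le\phi(u,0)\le\|u-p\|^2,\qquad\phi(u,v)\ge\phi(u,0)+\|v\|. \tag{3.10}
$$

The point $x^*:=(0,p,0)$ is feasible, and the gradient there is $g^*=(1,p,0)$. On $C$ we have $\langle g^*,x-x^*\rangle\ge\phi(u,v)\ge0$, so $x^*$ is the solution. Take

$$
E:=\{(\xi,u,0):\xi+\langle p,u\rangle=0\},\qquad\mathcal M:=\{x:v=0,\ c(x)=0\}.
$$

By (3.10) and convexity, $\phi(\cdot,0)$ is $4t$-Lipschitz on the ball of radius $t$ about $p$. This gives (R1). Increasing $\xi$ by $c(x)$ makes $x$ feasible, so (3.10) gives (R2) with $h=0$.

For $z=(\xi,u,v)\in C$, let $\pi(z)=(\xi',u,0)$ be the point of $\mathcal M$ with the same $u$. Then $\xi-\xi'\ge\|v\|$ by (3.10). Hence $\langle g^*,z-\pi(z)\rangle=\xi-\xi'\ge\|z-\pi(z)\|/\sqrt2$, which gives (R3).

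**A chain of subspaces.** Put $h_j:=\sum_{i=1}^j2^{i-1}\mathbf e_{j,i}$. Then $\|h_j\|\le2^j$ and $Bh_j=2^j\mathbf e_{j,j}$. For $(j,i)\in I$, let $H_{j,i}$ be the subspace defined by

$$
u_l=0\ \ (l>j),\qquad v\text{ vanishes after the index }(j,i),\qquad u_j=-2^{1-j}\langle h_j,v\rangle.
$$

These subspaces increase along $I$, and each is invariant under $\nabla f$. We claim that $T$ maps each of them into the next.

Let $x\in H_{j,i}$. Then $|u_j|\le2\|v\|$, so $p_j|u_j|\le2^{-j}\|v\|$. For $l>j$,

$$
\phi_j(u,v)-\phi_l(u,v)\ge\tfrac{13}{30}(p_j^2-p_l^2)-p_j|u_j|+2^{1-j}\|v\|-2^{-j}\|v\|>0.
$$

So the supremum is attained, and $T$ uses (3.9) with some $l\le j$. Note that $g_l-p=-\sum_{l'<l}p_{l'}\mathbf e_{l'}-2p_l\mathbf e_l$, and that $B^*B$ is block diagonal with tridiagonal blocks.

If $i=j$, the vector (3.9) involves only the blocks up to $j$, so it lies in $H_{j+1,1}$. If $i<j$, it satisfies the two support conditions of $H_{j,i+1}$, and

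$$
\langle h_j,B^*Bv\rangle=2^{j+1}v_{j,j}=0.
$$

The remaining condition of $H_{j,i+1}$ then reads $0=0$ if $l<j$, and $-2p_j=-2^{1-j}2^{-j}$ if $l=j$. Both are true, which proves the claim.

After $n$ evaluations of $T$, a linear-span method is confined to the $(n+1)$-st subspace $H_{j,i}$. Its index satisfies $j(j-1)/2\le n$. Every point of this subspace has $u_{j+1}=0$, so its distance from $x^*$ is at least $p_{j+1}\ge4^{-\sqrt{2n}-2}$. $\square$

*Proof of Theorem 2.5(ii).* Let $p_i$, $i\ge1$, be proportional to $1/(i\log^2(i+1))$, with $\sum_ip_i=1$. On $\ell^2(\{0,1,\dots\})$, take

$$
f(x):=\tfrac12\|x\|^2,\qquad c(x):=\sup_{i\ge1}(1+p_i-x_0-x_i).
$$

At a finitely supported $x$, the supremum is attained at some $i$. Let $T$ be a subgradient projection of $c$ that uses $-(\mathbf e_0+\mathbf e_i)$ there. Fact 1.4 applies.

The solution is $x^*=(1,p_1,p_2,\dots)$. Indeed, this point is feasible, and for $z\in C$,

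$$
\langle x^*,z-x^*\rangle=\sum_ip_i(z_0+z_i-1-p_i)\ge0.
$$

After $n$ evaluations of $T$, at most $n$ of the coordinates with $i\ge1$ are nonzero. The squared error is therefore at least $\sum_{i>n}p_i^2\ge np_{2n}^2$. $\square$

*Proof of Theorem 2.5(iii).* Let $C:=\{x\in\mathbb R^2:x_2\ge x_1^2\}$ and $f(x):=\frac12\|x+(0,1)\|^2$, so that $x^*=0$. Define

$$
h(x):=(x_1^2-x_2)^+,\qquad p(x):=x_1-\tfrac12\sqrt{h(x)},\qquad Tx:=x+\frac{3h(x)}{4(1+4p(x)^2)}\big(-2p(x),1\big).
$$

For $x\notin C$, the point $Tx$ is the projection of $x$ onto the half-plane $\{z:z_2\ge2p(x)z_1-p(x)^2\}$, which contains $C$. Hence $T$ is a continuous cutter with $\operatorname{Fix}T=C$. Near $0$ we have $r(x)\ge h(x)/2\ge\operatorname{dist}(x,C)/2$. Condition (R) follows from Proposition 4.1(b) below.

Suppose that (1.2) gives $\|x^k\|=O(k^{-q})$ for some $q>1/2$. Put $t_k:=\mu\beta_k$ and $y^k:=x^k+t_kv^k$. Then $v^k\to(0,-1)$. Since $|v_1^k|\le|x_1^k|+\varphi_k|v_1^{k-1}|$ and $\varphi_k\to0$, both $v_1^k$ and $y_1^k$ are $O(k^{-q})$. Moreover,

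$$
x^{k+1}-x^k=t_kv^k+m_k\big(\sqrt{h(y^k)}-2y_1^k,\ 1\big)\qquad\text{with }0\le m_k\le2h(y^k).
$$

Let $A_n$ and $B_n$ be the sums of $t_k$ and $m_k$ over $n\le k<2n$. Summing second coordinates gives $A_n\le2B_n+O(n^{-q})$ for large $n$. Summing first coordinates and using Hölder's inequality gives

$$
n^{-1/2}B_n^{3/2}\le\sum_{k=n}^{2n-1}m_k^{3/2}=O(n^{-q})(1+A_n+B_n)=O(n^{-q})(1+B_n).
$$

Thus $\{B_n\}$ is bounded, and then $B_n=O(n^{(1-2q)/3})$. Summing the resulting bound on $A_n$ over $n=2^j$ gives $\sum_k\beta_k<\infty$, contrary to (1.3). $\square$

## 4. Some illustrated consequences

### 4.1. Feasible sets satisfying the ravine condition

**Proposition 4.1.** *Under (A1) and (A2), condition (R) holds in each of the following cases.*

*(a) $C$ is an intersection of finitely many closed half-spaces.*

*(b) Near $x^*$, $C=\{x:c_j(x)\le0,\ j=1,\dots,q\}$, where the $c_j$ have Lipschitz gradients, $c_j(x^*)=0$, and the vectors $\nabla c_j(x^*)$ are linearly independent.*

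*(c) $\mathcal H=\mathbb R^d$, $C$ is semialgebraic, and $f$ is replaced by $f-\langle b,\cdot\rangle$, where $b$ lies outside a certain Lebesgue null set.*

*Proof.* (a) and (b). We first flatten $C$ near $x^*$. In case (a), put $\Psi(x):=x-x^*$, and let the $a_j$ be the normals of the active constraints. In case (b), put $a_j:=\nabla c_j(x^*)$, choose vectors $b_j$ with $\langle a_i,b_j\rangle=\delta_{ij}$, and set

$$
\Psi(x):=x-x^*+\sum_j\big(c_j(x)-\langle a_j,x-x^*\rangle\big)b_j,
$$

so that $\langle a_j,\Psi(x)\rangle=c_j(x)$.

In both cases $\Psi'(x^*)=Id$, and $\Psi$ locally identifies $C$ with the cone $K:=\{u:\langle a_j,u\rangle\le0\text{ for all }j\}$. Its inverse $\Phi$, defined on a small ball $U$ about $0$, satisfies

$$
\Phi(u)=x^*+u+O(\|u\|^2),\qquad\Phi(u)-\Phi(u')=u-u'+o(\|u-u'\|) \tag{4.1}
$$

as $u,u'\to0$. By optimality of $x^*$, we have $\langle g^*,u\rangle\ge0$ on $K$. Put

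$$
F:=\{u\in K:\langle g^*,u\rangle=0\},\qquad E:=F-F,\qquad\mathcal M:=\Phi(F\cap U),\qquad\pi:=\Phi\circ P_F\circ\Psi.
$$

The cone $F$ is the orthogonal sum of a finite-dimensional polyhedral cone and a closed subspace. Hence $E$ is closed, and $F$ contains a translate of the unit ball of $E$. Now (4.1) gives (R1) and (R2).

By Fact 1.3, there is $\theta>0$ such that

$$
\langle g^*,u-P_Fu\rangle=\langle g^*,u\rangle\ge2\theta\|u-P_Fu\|\qquad(u\in K).
$$

Together with (4.1), this gives (R3).

(c) The map $P_C$ is semialgebraic. A semialgebraic map on $\mathbb R^d$ is $C^2$ outside a closed semialgebraic set of dimension less than $d$, and the boundary of a semialgebraic set has dimension less than $d$ [25]. Hence there is a closed null set $Z$ outside which $P_C$ is $C^2$ and has locally constant rank.

Let $x^*$ and $g^*$ refer to the perturbed objective, and put $a:=x^*-g^*$. Then $P_Ca=x^*$ and

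$$
b=a-P_Ca+\nabla f(P_Ca).
$$

The right-hand side is a Lipschitz function of $a$, so it maps $Z$ onto a null set. For $b$ outside that null set, we have $a\notin Z$.

By the constant rank theorem, $a$ has an open neighborhood $W$ such that $\mathcal M:=P_C(W)\subset C$ is an embedded $C^2$ submanifold. Let $E$ be its tangent space at $x^*$, and let $V_p$ be its normal space at $p$. Conditions (R1) and (R2) hold, with $h=0$. The normal cone of $C$ at $p\in\mathcal M$ is contained in $V_p$. In particular, $g^*\perp E$.

The map $w\mapsto(P_Cw,\,w-P_Cw)$ is a continuous injection of $W$ into the normal bundle of $\mathcal M$, which is a $d$-dimensional manifold. By invariance of domain, its image is open. So there is $\theta>0$ with the following property: for $p\in\mathcal M$ near $x^*$, every $\nu\in V_p$ with $\|\nu+g^*\|\le2\theta$ is normal to $C$ at $p$.

For $z\in C$ near $x^*$, let $p=\pi(z)$ be a nearest point of $\mathcal M$. Then $z-p\in V_p$. If $z\ne p$, take

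$$
\nu:=-P_{V_p}g^*+\theta\frac{z-p}{\|z-p\|}.
$$

Since $P_{V_p}g^*\to g^*$ as $p\to x^*$, this vector is normal to $C$ at $p$. The inequality $\langle\nu,z-p\rangle\le0$ is exactly (R3). $\square$

### 4.2. Minimization over systems of inequalities

**Corollary 4.2.** *Let $f$ satisfy (A1). Let each $T_i$ be a subgradient projection of a convex function $c_i$ that is Lipschitz on bounded sets, and let $C\neq\emptyset$. The bounds of Theorem 2.4(iii) hold in each of the following cases.*

*(a) All $c_i$ are affine.*

*(b) The functions active at $x^*$ have Lipschitz gradients near $x^*$, and their gradients at $x^*$ are linearly independent.*

*(c) $\mathcal H=\mathbb R^d$, the $c_i$ are semialgebraic, Slater's condition holds, and the objective is $f-\langle b,\cdot\rangle$ with $b$ outside a null set.*

*Proof.* In case (b), linear independence gives a direction from $x^*$ along which all active functions strictly decrease, so Slater's condition holds. In all three cases, Fact 1.4 gives (A3) and (E$_1$), and Proposition 4.1 gives (R). $\square$

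Case (a) covers the minimum-norm and support vector machine problems of [9, Section 4], with no nondegeneracy assumption. Case (c) covers strictly feasible linear matrix inequalities, by taking $c_i$ to be a largest eigenvalue.

## 5. Conclusions

A second extrapolation preserves the strong convergence of [9] under (A1)–(A3). Under (E$_1$) and (R), it replaces a polynomial number of passes by $\log^2(1/\varepsilon)$, up to an arbitrarily slowly growing factor. Apart from that factor, this is optimal among linear-span methods.

The upper bounds are asymptotic, and their constants depend on the problem. We make no claim about performance at moderate accuracy, or about superiority over dual methods when half-spaces are given explicitly. Whether the slowly growing factor can be removed without knowing any constant of the problem is left open.
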